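# A One-Path Proof of the Convex Hull Theorem for the Extended Unit Commitment Formulation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convex hull prices can be computed by linear programming once the convex hull of each generator's schedules and costs is known. Yu, Guan, and Chen described this hull for a generator with convex piecewise linear production cost and the operating restrictions of the Midcontinent ISO (MISO). Their proof passes through a dynamic program and two dualizations. In this paper, we prove their theorem directly. At any vertex of the formulation, we follow one path of positive indicators, rescale the variables on that path, and set all other variables to zero. The result is a feasible schedule at which every tight constraint is still tight, so it is the vertex itself. The argument uses only two textbook facts about general polyhedra. It needs no duality, flow decomposition, or prior integrality theorem.**

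***Index Terms*—Convex Hull Pricing, Extended Formulation, Unit Commitment.**

## Nomenclature

*A. Sets and Dimensions*

| Symbol | Meaning |
|---|---|
| $T$ | Length of the horizon. |
| $N$ | Number of linear pieces of the production cost, $N\ge 1$. |
| $[a,b]_{\mathbb Z}$ | Integers from $a$ to $b$. |
| $\mathcal K$ | Admissible last periods of the initial ON interval. |
| $\mathcal{TK}^1,\mathcal{TK}^2$ | Admissible initial and later ON intervals. Their union is $\mathcal{TK}$. |
| $\mathcal{KT}$ | Admissible OFF gaps between two ON intervals. |

*B. Parameters*

| Symbol | Meaning |
|---|---|
| $L,\ell,\overline L$ | Min-up, min-down, and max-up times (positive integers). |
| $s_0$ | Periods spent online before period 1. |
| $\underline P_s,\overline P_s$ | Output limits in period $s$. |
| $V^u_s,V^e_s$ | Largest rise and fall of output from period $s-1$ to $s$. |
| $\overline V^u_s,\overline V^e_s$ | Largest output when period $s$ opens, or closes, an ON interval. |
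| $S'(n),S(n)$ | Cost of starting after $n$ OFF periods, and of stopping after $n$ ON periods. |
| $a_j,b_j$ | Coefficients of the production cost $\max_j(a_jx+b_j)$. They may vary by period. |

*C. Decision Variables*

| Symbol | Meaning |
|---|---|
| $w_k$ | Indicates that the initial ON interval ends with period $k$ (it is empty if $k=0$). |
| $y_{tk}$ | Indicates that $[t,k]_{\mathbb Z}$ is a later ON interval. |
| $z_{kt}$ | Indicates an OFF gap strictly between ON periods $k$ and $t$. |
| $\theta_k$ | Indicates that $k<T$ is the final ON period. |
| $q^s_{tk},\phi^s_{tk}$ | Output and production cost in period $s$ assigned to interval $[t,k]_{\mathbb Z}$. |

## I. Introduction

Start-up costs and minimum output levels make a day-ahead electricity market nonconvex. A uniform energy price may then fail to support the operator's schedule, and the operator covers the difference with uplift payments. Convex hull pricing selects the price that makes these payments smallest [1], [2]. To obtain it from a linear program, one needs an exact convex description of every generator [3].

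Yu, Guan, and Chen [4] gave such a description, the EUC formulation, for the most general class of MISO generators. It includes hourly capacities and ramp rates, flexible min-up/-down times, a max-up time, and duration-dependent start-up and shut-down costs. Their main theorem [4, Theorem 2] states that the formulation describes the convex hull and has an optimal solution with binary commitment variables.

Formulations of this kind originate in the dynamic program of Frangioni and Gentile [5], and two methods have been used to prove them exact. The first is based on duality. In [4], [6], [7], the dynamic program is written as a linear program, the dual of each dispatch problem is embedded in it, and the whole is dualized again. An optimal schedule is then matched to the dual optimum for an arbitrary objective.

The second method starts from an integral polytope for the indicators and shows that attaching the dispatch variables preserves integrality. Knueven, Ostrowski, and Wang [8] do so by extending Balas's theorem on unions of polyhedra [9]. Frangioni and Gentile [10] and Bacci et al. [11] attach the intervals to a network flow polytope through a composition lemma. These works are the closest to ours. They also contain results that we do not pursue, such as the treatment of nonlinear convex costs in [11]. For recent hull results without interval variables, see [12], [13].

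In this paper, we treat the indicators and the dispatch variables in a single step. Our contribution has two parts.

1. We prove [4, Theorem 2] for a single generator with convex piecewise linear production cost and all the features above. The hull identity needs no further assumption. The existence of an optimal solution needs only feasibility, which is implicit in [4].
2. We remove both stages of the second method. No indicator polytope has to be known to be integral, and no transfer or composition theorem is used. One path and one rescaling identify each vertex as a schedule.

The theorem belongs to [4], and our tools are classical. Dividing a group of variables by its indicator is Balas's device [9], which also underlies [8], [10], [11]. Following positive arcs is the first step of flow decomposition [14], and identifying a vertex by its tight constraints is standard [15]. What we add is the observation that this first step already completes the vertex argument, because the rescaling preserves tight constraints.

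Section II recalls the pricing problem. Section III presents the formulation, the theorem, and the proof. Section IV translates the result into the original variables, and Section V concludes. Appendix A matches our notation with that of [4].

## II. Convex Hull Pricing and the Single-Generator Hull

Let $\mathcal X_i$ be the set of feasible schedules $(x_i,u_i,v_i,e_i)$ of generator $i$. The four vectors record output, ON status, start-ups, and shut-downs. Let $C_i$ be the total cost of a schedule, and let $\bar C_i$ be its convex envelope on $\operatorname{conv}(\mathcal X_i)$. Following [2], [3], convex hull prices come from the multipliers of the system-wide constraints $Ex\ge p$ in

$$
\min\Big\{\sum_i \bar C_i(x_i,u_i,v_i,e_i)\ \Big|\ Ex\ge p,\ \ (x_i,u_i,v_i,e_i)\in\operatorname{conv}(\mathcal X_i)\ \ \forall i\Big\}. \tag{1}
$$

The hulls and envelopes in (1) are formed one generator at a time, so we drop the index $i$.

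## III. Formulation and Convex Hull Result for General MISO Generators

### A. Features of the generator

*1) Limits on durations:* The generator is initially on and must stay on through period $t_0=\max\{L-s_0,0\}$, which we replace by $T$ if it exceeds $T$. For an ON interval beginning in period $t$, put $L_t=L$ if the min-up rule is enforced and $L_t=1$ if it is waived. Define $\ell_k\in\{\ell,1\}$ in the same way for a shut-down after period $k$. Let $t_1$ be the earliest restart time that these rules allow. The admissible intervals are

$$
\begin{aligned}
\mathcal K&=[t_0,\min\{\overline L-s_0,T\}]_{\mathbb Z},\\
\mathcal{TK}^1&=\{(1,k): k\in\mathcal K,\ k\ge1\},\\
\mathcal{TK}^2&=\{(t,k): t_1\le t\le T,\ \min\{t+L_t-1,T\}\le k\le\min\{t+\overline L-1,T\}\},\\
\mathcal{KT}&=\{(k,t): k\ge t_0,\ k+\ell_k+1\le t\le T\}.
\end{aligned}\tag{2}
$$

The proof does not depend on these particular ranges. It applies to any index sets with

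$$
\begin{aligned}
&\mathcal K\subseteq[t_0,T]_{\mathbb Z}, &&\mathcal{TK}^1\subseteq\{(1,k):k\in\mathcal K,\ k\ge 1\},\\
&\mathcal{TK}^2\subseteq\{(t,k):t_0+2\le t\le k\le T\}, &&\mathcal{KT}\subseteq\{(k,t):t_0\le k\le t-2,\ t\le T\}.
\end{aligned}\tag{3}
$$

*2) Limits on output:* Within each ON interval, output obeys the capacity, ramping, start-up, and shut-down limits in the Nomenclature. All of them may change from period to period. As in [4], the model contains no output variable before period 1.

### B. The EUC formulation

Write $\lambda_{tk}$ for the indicator of an ON interval. Thus $\lambda_{tk}=w_k$ on $\mathcal{TK}^1$ and $\lambda_{tk}=y_{tk}$ on $\mathcal{TK}^2$. A variable whose index is not admissible is read as zero. The formulation of [4] minimizes

$$
g=\sum_{k\in\mathcal K,\,k<T}S(k+s_0)w_k+\sum_{tk\in\mathcal{TK}^2,\,k<T}S(k-t+1)y_{tk}+\sum_{kt\in\mathcal{KT}}S'(t-k-1)z_{kt}+\sum_{tk\in\mathcal{TK}}\sum_{s=t}^k\phi^s_{tk}\tag{4a}
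$$

subject to

$$\sum_k w_k=1,\tag{4b}$$

$$\theta_k+\sum_t z_{kt}=w_k+\sum_t y_{tk},\qquad k\in[t_0,T-1]_{\mathbb Z},\tag{4c}$$

$$\sum_k y_{tk}=\sum_k z_{kt},\qquad t\in[t_0+2,T]_{\mathbb Z},\tag{4d}$$

$$\underline P_s\lambda_{tk}\le q^s_{tk}\le\overline P_s\lambda_{tk},\qquad tk\in\mathcal{TK},\ s\in[t,k]_{\mathbb Z},\tag{4e}$$

$$q^t_{tk}\le\overline V^u_t\lambda_{tk},\qquad tk\in\mathcal{TK}^2,\tag{4f}$$

$$q^k_{tk}\le\overline V^e_k\lambda_{tk},\qquad tk\in\mathcal{TK},\ k<T,\tag{4g}$$

$$-V^e_s\lambda_{tk}\le q^s_{tk}-q^{s-1}_{tk}\le V^u_s\lambda_{tk},\qquad tk\in\mathcal{TK},\ s\in[t+1,k]_{\mathbb Z},\tag{4h}$$

$$\phi^s_{tk}\ge a_jq^s_{tk}+b_j\lambda_{tk},\qquad tk\in\mathcal{TK},\ s\in[t,k]_{\mathbb Z},\ j\in[1,N]_{\mathbb Z},\tag{4i}$$

$$w,y,z,\theta\ge0.\tag{4j}$$

Let $\mathcal D$ be the polyhedron of all $\xi=(w,y,z,\theta,q,\phi)$ satisfying (4b)–(4j).

To read these constraints, arrange nodes in the order

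$$o,\ {\downarrow}0,\ {\uparrow}1,\ {\downarrow}1,\ \dots,\ {\uparrow}T,\ {\downarrow}T,$$

and regard each indicator as the flow on an arc:

$$w_k:\ o\to{\downarrow}k,\qquad z_{kt}:\ {\downarrow}k\to{\uparrow}t,\qquad y_{tk}:\ {\uparrow}t\to{\downarrow}k,\qquad \theta_k:\ {\downarrow}k\to{\downarrow}T.$$

For an arc $\alpha$, let $\lambda_\alpha$ be its indicator. Its *block* $\xi_\alpha$ consists of $\lambda_\alpha$ and, if the arc represents an interval in $\mathcal{TK}$, the variables $q$ and $\phi$ of that interval. The blocks partition the variables. Two properties are visible in (3) and (4).

- **(P1)** Every arc points forward in the order. Equations (4b)–(4d) say that one unit leaves $o$ and that inflow equals outflow at every node other than $o$ and ${\downarrow}T$.
- **(P2)** Every inequality in (4e)–(4j) involves only one block and has no constant term.

A path from $o$ to ${\downarrow}T$ lists the successive ON intervals and OFF gaps of an admissible commitment pattern, and each such pattern gives exactly one path. Define

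$$\mathcal Y=\{\xi\in\mathcal D:\ \lambda\text{ is the incidence vector of a path from }o\text{ to }{\downarrow}T\}.$$

On the intervals of the path, (4e)–(4i) are the generator's output limits and cost bounds. On all other intervals they reduce to $q=0$ and $\phi\ge0$. Hence $\mathcal Y$ is the set of feasible schedules written in the variables of (4), with $\phi$ bounding the production cost from above.

### C. Convex hull result

We use two facts that hold for every polyhedron [15, Ch. 8].

- **(F1)** A vertex is the only point that satisfies with equality all the constraints tight at that vertex, equations included.
- **(F2)** The recession cone of a nonempty polyhedron is the solution set of its constraints with all constant terms replaced by zero. If this cone contains no line, then the vertex set is finite and nonempty, and every point of the polyhedron is a convex combination of vertices plus an element of the cone.

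**Theorem 1** ([4, Theorem 2]). *For any index sets satisfying (3), in particular the sets (2), and any real capacity, ramping, and cost coefficients, every vertex of $\mathcal D$ lies in $\mathcal Y$, and*

$$\mathcal D=\operatorname{conv}(\mathcal Y).$$

*If (4) is feasible, it has an optimal solution in which $w$, $y$, $z$, and $\theta$ are binary.*

*Proof.* We may assume $\mathcal D\neq\emptyset$. Let $\xi$ be a vertex, with indicators $\lambda$. Start at $o$ and keep following arcs with $\lambda_\alpha>0$. By (P1), such an arc leaves $o$, and another leaves each node that we enter other than ${\downarrow}T$. Since we always move forward, we obtain a path $R$ from $o$ to ${\downarrow}T$. Define $\hat\xi$ block by block:

$$
\hat\xi_\alpha=\begin{cases}\xi_\alpha/\lambda_\alpha,&\alpha\in R,\\[2pt] 0,&\alpha\notin R.\end{cases}\tag{5}
$$

The indicators of $\hat\xi$ form the incidence vector of $R$, so $\hat\xi$ satisfies (4b)–(4d). Each block has been multiplied by a nonnegative number. By (P2), the slack of each inequality in that block has been multiplied by the same number. Therefore $\hat\xi\in\mathcal Y$, and every constraint tight at $\xi$ is tight at $\hat\xi$. By (F1), $\xi=\hat\xi\in\mathcal Y$.

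Next, let $r$ lie in the recession cone, so that $r$ solves (4b)–(4j) with the $1$ in (4b) replaced by $0$. No flow leaves $o$. Taking the nodes in order, none enters or leaves any later node. All indicators of $r$ thus vanish, and (4e) and (4i) give $q=0$ and $\phi\ge0$. It follows that the cone contains no line, and that adding $r$ to a point of $\mathcal Y$ gives a point of $\mathcal Y$ of no smaller cost. By (F2), every point of $\mathcal D$ has the form

$$\sum_m\mu_m\xi^m+r=\sum_m\mu_m(\xi^m+r),\qquad \mu_m\ge0,\quad\sum_m\mu_m=1,$$

where the $\xi^m$ are vertices. Hence $\mathcal D\subseteq\operatorname{conv}(\mathcal Y)$, and a cheapest vertex is an optimal solution with binary indicators. The reverse inclusion holds because $\mathcal D$ is convex and contains $\mathcal Y$. ∎

**Remark 1.** The set $\mathcal Y$ consists of all points of $\mathcal D$ with binary indicators. Indeed, by Theorem 1, the indicator vector of such a point is a convex combination of path incidence vectors. A binary vector that is a convex combination of binary vectors equals one of them.

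**Remark 2.** For a generator that is initially off, replace the arcs $w_k$ by an arc $o\to{\uparrow}t$ for each admissible first start-up time and an arc $o\to{\downarrow}T$ for never starting. Represent every ON interval by an arc $y_{tk}$, now allowing $t=1$, and impose the flow equations of this network. Properties (P1) and (P2) still hold, as do (4e) and (4i). The proof therefore applies without change.

**Remark 3.** If $q$ and $\phi$ are deleted, the vertex argument becomes a proof that the unit flow polytope of an acyclic network is integral, with exactly the same steps. That statement is the starting point of [10], [11]. Here the dispatch variables add no step to its proof, and the recession argument only accounts for the fact that $\phi$ is unbounded above.

## IV. Application to Convex Hull Pricing

Problem (1) is stated in the original variables. Take the index sets (2), and define the linear map $\pi(\xi)=(x,u,v,e)$ by

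$$
x_s=\sum_{tk\in\mathcal{TK}:\,t\le s\le k}q^s_{tk},\qquad
u_s=\sum_{tk\in\mathcal{TK}:\,t\le s\le k}\lambda_{tk},\qquad
v_s=\sum_k z_{ks},\qquad
e_s=\theta_{s-1}+\sum_t z_{s-1,t},
$$

for $s\in[1,T]_{\mathbb Z}$. Let $\mathcal X$ be the set of schedules obeying the limits of Section III-A. Let $C$ be the sum of their start-up, shut-down, and production costs, with any no-load cost included in the $b_j$.

**Corollary 1.** *With the index sets (2), $\pi(\mathcal D)=\operatorname{conv}(\mathcal X)$, and on this set*

$$\bar C(x,u,v,e)=\min\{g(\xi):\ \xi\in\mathcal D,\ \pi(\xi)=(x,u,v,e)\}.$$

*Proof.* Each $\xi\in\mathcal Y$ satisfies $\pi(\xi)\in\mathcal X$ and $g(\xi)\ge C(\pi(\xi))$. Every schedule arises in this way with equality, by taking $\phi$ as small as (4i) allows. So the epigraph of $C$ over $\mathcal X$ is

$$\{(\pi(\xi),\,g(\xi)+\rho):\ \xi\in\mathcal Y,\ \rho\ge0\}.$$

Convex hulls commute with linear maps. By Theorem 1, the convex hull of this epigraph is therefore the same set with $\mathcal D$ in place of $\mathcal Y$. Its projection is $\operatorname{conv}(\mathcal X)$, and its lower boundary is the graph of $\bar C$. The minimum is attained because it is a feasible linear program and $g$ is bounded below on $\mathcal D$. ∎

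Consequently, when all generators are of this type, using one copy of (4) for each of them turns (1) into an equivalent linear program, as in [4].

## V. Conclusion

We have proved the convex hull theorem for the EUC formulation from two properties of its constraints. The equations describe a unit flow that moves forward in time, and each inequality is homogeneous in the variables of one arc. Rescaling along a single positive path then preserves all tight constraints, which forces every vertex to be a schedule. The MISO features need no separate treatment, since duration rules only select the arcs and time-variant data only change coefficients within blocks.

## Appendix A: Correspondence With the Original Formulation

Expressions (4a)–(4d) are (15a)–(15d) of [4]. Constraints (4e)–(4i) are (15e)–(15m), with the cases $w_k$ and $y_{tk}$ merged through $\lambda_{tk}$, and (4j) corresponds to (15n). Thus $\mathcal D$ is the set called $\mathcal D^4_i$ there. Three details of indexing deserve mention.

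*1) Min-down times:* The symbol $\ell_t$ appears in several index ranges of [4]. We attach the min-down time to the shut-down, as the recursion in [4, Appendix A] does. We impose (4d) at every time at which an admissible gap ends or a later ON interval begins. At any other time it reads $0=0$.

*2) Sign of $\theta$:* In [4], $\theta_k\ge0$ is listed only for $k\le T-\ell_k-1$. For larger $k$ there is no variable $z_{kt}$, so (4c) gives $\theta_k=w_k+\sum_t y_{tk}\ge0$. Listing all these inequalities in (4j) leaves the polyhedron unchanged.

*3) The shortest initial interval:* In [4], $\mathcal{TK}^1$ begins at $k=t_0+1$, whereas $\mathcal K$ begins at $t_0$. When $t_0\ge1$, the interval $[1,t_0]_{\mathbb Z}$ also needs output variables if its production is to be recorded, so (2) includes it. Both choices satisfy (3), and Theorem 1 holds for both. Corollary 1 uses the choice in (2).
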